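# A Short Proof of the Optimal Error Exponents of Binary Classification for Sources with Multiple Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the classification of a test sequence between two unknown sources, each a mixture of memoryless subclasses observed through training sequences. Kuramata and Yagi determined the largest type-I error exponent that can be guaranteed for all sources when the type-II error probability at the true sources is asymptotically at most $\epsilon$. We give a short, self-contained proof of their theorem. One family of likelihood ratios serves for both achievability and the converse, so no typical sets, Taylor expansion or reduction to type-based tests are needed. The classifier remains independent of the unknown sources. Replacing the law of large numbers by the central limit theorem gives the second-order exponent, including the case in which both sources have subclasses, which those authors left open.

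**Keywords:** binary classification; error exponent; multiple subclasses; likelihood ratio

## 1. Introduction

### 1.1. Background

In binary classification, one decides which of two sources produced a test sequence, knowing the sources only through training sequences. Gutman [1] required the type-I error probability to decay exponentially for every pair of sources, and showed that a test based on empirical distributions is asymptotically optimal. Zhou, Tan and Motani [2] found the first- and second-order type-I exponents for memoryless sources under a constant bound on the type-II error probability.

Kuramata and Yagi [3] extended this theory to sources with multiple subclasses. Their main theorem [3, Theorem 2] identifies the first-order exponent as a quantile of a minimized Jensen–Shannon divergence.

### 1.2. Contributions

We reprove that theorem as Theorem 2 below. The proof in [3], like that of the special case in [2], compares every test with a type-based classifier and then approximates the classifier's nonlinear statistic by sums of independent variables. We bound the errors by such sums directly, at every finite length. The table lists what this removes.

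| Step | Proof in [3] | Proof given here |
|---|---|---|
| Type-I error | Type-class probabilities and a divergence decomposition (Lemma 1, Appendix A) | The AM–GM and Markov inequalities |
| Type-II error | Typical sets, convergence of the minimizing index, and a Taylor expansion (Lemmas 2 and 3, Appendix B) | A supremum is at least each of its terms |
| Converse | Reduction to type-based tests and comparison with the classifier (Lemmas 4 and 5, Corollary 1, Appendices C and D), then the Taylor expansion again | One change of measure |

Both proofs finish with the weak law of large numbers. From the method of types we keep only the count of possible letter frequencies, and only to make the classifier independent of the sources.

The same bounds give the second-order and general-mixture results [3, Theorems 3 and 4]. They also remove the assumption made there that the first source has a single subclass, which answers a question in [3, Section 6].

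### 1.3. Related Work

The ingredients of the proof are known. Our contribution is to combine them so that the intermediate steps above become unnecessary.

The likelihood ratio (4) and the first bound in Lemma 1 are due, apart from rounding, to Turner, Ly and Grünwald [4, Theorem 1]. The closest argument we know is that of Ramdas [5, Theorem 2.3]. He uses this ratio for both bounds on the optimal growth rate in two-sample testing by betting, and he also gives universal procedures and error exponents for the two-sample problem. Bounding errors by the distribution of a log-likelihood ratio is the information-spectrum method [6], which Han and Nomura [7] applied to known mixed sources. Obtaining universality at a polynomial cost is standard in the method of types [8].

Grootveld et al. [9] and Harsha et al. [10] treat two-sample tests in the opposite regime, with a constant bound on the type-I error. Multivariate Gaussian limits caused by ties, as in Theorem 3, appear in outlier testing [11] and sequence matching [12].

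### 1.4. Organization

Section 2 states the problem. Section 3 presents the classifier and the theorems, with the complete first-order proof in Section 3.3. Section 4 treats general mixtures, Section 5 gives an example, and Section 6 concludes. Appendix A treats the separate question of the type-II exponent.

## 2. Problem Formulation

### 2.1. Notation

Let $\mathcal X$ be a finite alphabet and $\mathcal P(\mathcal X)$ the set of distributions on it. For $Q\in\mathcal P(\mathcal X)$ and a sequence $x$, we write $Q(x)=\prod_kQ(x_k)$. The empirical distribution, or type, of $x$ is $q_x$. Logarithms are natural, $D$ is the Kullback–Leibler divergence, and $\sup\emptyset=-\infty$.

### 2.2. Source with Multiple Subclasses

The source $P_1$ has subclasses $P_1^i\in\mathcal P(\mathcal X)$, $i\in\mathcal S=\{1,\dots,s\}$, with probabilities $v(i)$. The source $P_2$ has subclasses $P_2^j$, $j\in\mathcal U=\{1,\dots,u\}$, with probabilities $w(j)$. A source draws one subclass and emits an i.i.d. sequence from it. Subclasses may coincide and may have arbitrary supports.

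We take $v(i)>0$. An index with $v(i)=0$ never generates a test sequence and must be omitted from the minima over $i$. The proofs then apply with $i$ ranging over the remaining indices.

### 2.3. System Model

Fix $\gamma>0$ and let $N=\lceil\gamma n\rceil$. A test $\phi^n$ observes a test sequence $x\in\mathcal X^n$ and training sequences $t_1^i,t_2^j\in\mathcal X^N$ ($i\in\mathcal S$, $j\in\mathcal U$), and outputs 1 or 2.

For $P=(P_1,P_2)$ and $R\in\mathcal P(\mathcal X)$, let $\mathbb P^P_R$ be the law under which these sequences are independent, $t_1^i$ is i.i.d. $P_1^i$, $t_2^j$ is i.i.d. $P_2^j$, and $x$ is i.i.d. $R$.

### 2.4. Maximum Error Exponent

The type-I and type-II error probabilities are

$$
\beta_1(\phi^n|P)=\sum_i v(i)\,\mathbb P^P_{P_1^i}\{\phi^n=2\},\qquad
\beta_2(\phi^n|P)=\sum_j w(j)\,\mathbb P^P_{P_2^j}\{\phi^n=1\}. \tag{1}
$$

Let $\beta_1^*(\phi^n)=\sup_{\tilde P}\beta_1(\phi^n|\tilde P)$, where $\tilde P$ ranges over all pairs of sources with weights $v$ and $w$. Fix $P$ and $\epsilon\in[0,1)$.

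**Definition 1** (First-order maximum error exponent). $\hat\lambda(\epsilon)$ is the supremum of the $\lambda\ge0$ for which some sequence of tests satisfies $\beta_1^*(\phi^n)\le e^{-n\lambda}$ for all large $n$ and $\limsup_n\beta_2(\phi^n|P)\le\epsilon$.

**Definition 2** (Second-order maximum error exponent). $\hat r(\epsilon,\lambda)$ is the supremum of the $r\in\mathbb R$ for which some sequence of tests satisfies $\beta_1^*(\phi^n)\le e^{-n\lambda-\sqrt n\,r}$ for all large $n$ and $\limsup_n\beta_2(\phi^n|P)\le\epsilon$.

## 3. Main Result

### 3.1. A Test to Achieve Maximum Error Exponent

For $Q,R\in\mathcal P(\mathcal X)$, put

$$
M=\frac{\gamma Q+R}{1+\gamma},\qquad \mathrm{GJS}(Q,R,\gamma)=\gamma D(Q\|M)+D(R\|M). \tag{2}
$$

We abbreviate the minimized generalized Jensen–Shannon divergence as

$$
m(R)=\mathrm{MGJS}(P_1,R,\gamma)=\min_{i\in\mathcal S}\mathrm{GJS}(P_1^i,R,\gamma). \tag{3}
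$$

Let $f=Q/M$ and $g=R/M$, with $f=g=1$ where $M=0$. Thus $\gamma f+g=1+\gamma$ on all of $\mathcal X$. For $t\in\mathcal X^N$ and $x\in\mathcal X^n$, define

$$
L_{Q,R}(t,x)=\prod_{k=1}^Nf(t_k)\prod_{k=1}^ng(x_k),\qquad L^*(t,x)=\sup_{Q,R}L_{Q,R}(t,x). \tag{4}
$$

By construction,

$$
Q(t)R(x)=L_{Q,R}(t,x)\,M(t)M(x). \tag{5}
$$

Let $c=1+1/\gamma$ and $K_n=c\,(N+1)^{|\mathcal X|}(n+1)^{|\mathcal X|}$, so that $\log K_n=O(\log n)$. For $\tau\in\mathbb R$, our test is

$$
\Lambda^n_\tau=2\quad\Longleftrightarrow\quad \min_{i\in\mathcal S}L^*(t_1^i,x)\ge K_ne^\tau. \tag{6}
$$

It does not depend on $P$, $v$ or $w$. We describe its performance through

$$
Z_n(R)=\min_{i\in\mathcal S}\log L_{P_1^i,R}(t_1^i,x),\qquad
F_n(\tau)=\sum_jw(j)\,\mathbb P^P_{P_2^j}\{Z_n(P_2^j)<\tau\}. \tag{7}
$$

**Theorem 1.** *Let $C=\sum_i1/v(i)$. For all $n$, $\tau$ and $P$,*

$$
\beta_1^*(\Lambda^n_\tau)\le e^{-\tau},\qquad \beta_2(\Lambda^n_\tau|P)\le F_n(\tau+\log K_n). \tag{8}
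$$

*Conversely, every test with $\beta_1^*(\phi^n)\le e^{-\tau}$ satisfies*

$$
\beta_2(\phi^n|P)\ge F_n(\tau-\log n)-C/n. \tag{9}
$$

**Proof.** We prove (8) in Section 3.3.1 and (9) in Section 3.3.2. ∎

**Remark 1.** When $N=\gamma n$, test (6) is the classifier of [3] up to the choice of threshold. Indeed, a letter occurring $k$ times in $t$ and $l$ times in $x$, with $k+l>0$, contributes $f^kg^l$ to (4). Subject to $\gamma f+g=1+\gamma$, this is largest at $\gamma f/(1+\gamma)=k/(k+l)$. The pair $(Q,R)=(q_t,q_x)$ attains all these maxima, so $\log L^*=n\,\mathrm{GJS}(q_t,q_x,\gamma)$. This is the familiar variational formula for the Jensen–Shannon divergence (cf. [13]). Our proofs do not use it.

### 3.2. First-Order Maximum Error Exponent

**Theorem 2** (Kuramata and Yagi [3, Theorem 2]). *For every $P$ and $\epsilon\in[0,1)$,*

$$
\hat\lambda(\epsilon)=\sup\{\lambda: F(\lambda)\le\epsilon\},\qquad\text{where}\quad 
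F(\lambda)=\sum_{j:\ \mathrm{MGJS}(P_1,P_2^j,\gamma)<\lambda}w(j). \tag{10}
$$

*Every $\lambda\in[0,\hat\lambda(\epsilon))$ is achieved by the tests $\Lambda^n_{n\lambda}$.*

### 3.3. Proof of Theorem 2

If $t$ is i.i.d. $Q$ and $x$ is i.i.d. $R$, then $\log L_{Q,R}(t,x)$ is a sum of $N$ i.i.d. terms of mean $D(Q\|M)$ and $n$ i.i.d. terms of mean $D(R\|M)$. Both means are finite. By the weak law of large numbers and the finiteness of $\mathcal S$,

$$
Z_n(R)/n\to m(R)\quad\text{in probability under }\mathbb P_R^P. \tag{11}
$$

Hence, whenever $\tau_n/n\to\lambda$ and $\lambda'>\lambda$,

$$
F(\lambda)\le\liminf_nF_n(\tau_n)\le\limsup_nF_n(\tau_n)\le F(\lambda'). \tag{12}
$$

Let $\lambda^*$ be the supremum in (10). Since $F(0)=0$, we have $\lambda^*\ge0$.

#### 3.3.1. Achievability Part

**Lemma 1.** *If all $N+n$ letters of $(t,x)$ are i.i.d. with any common distribution $W$, then $\mathbb E[L_{Q,R}]\le c$ for all $Q,R$, and $\mathbb E[L^*]\le K_n$.*

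**Proof.** Put $a=\mathbb E_W[f]$ and $b=\mathbb E_W[g]$. Then $\gamma a+b=1+\gamma$. This gives $a\le c$ and, by the weighted AM–GM inequality, $a^\gamma b\le1$. Since $0\le N-\gamma n<1$,

$$
\mathbb E[L_{Q,R}]=a^Nb^n=a^{N-\gamma n}(a^\gamma b)^n\le c.
$$

Now group the pairs $(t,x)$ by the letter counts of $t$ and of $x$. There are at most $K_n/c$ groups. Every $L_{Q,R}$ is constant on each group $T$, so $\mathbb E[L^*\mathbf 1_T]=\sup_{Q,R}\mathbb E[L_{Q,R}\mathbf 1_T]\le c$. Summing over $T$ completes the proof. ∎

Fix any $\tilde P$ and $i$. Under $\mathbb P^{\tilde P}_{\tilde P_1^i}$, the pair $(t_1^i,x)$ satisfies the hypothesis of Lemma 1. Output 2 requires $L^*(t_1^i,x)\ge K_ne^\tau$, which has probability at most $e^{-\tau}$ by Markov's inequality. Averaging over $i$ gives the first bound in (8).

Since $L_{P_1^i,R}\le L^*$, output 1 implies $Z_n(R)<\tau+\log K_n$ for every $R$. This gives the second bound in (8).

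Given $0\le\lambda<\lambda^*$, choose $\lambda'>\lambda$ with $F(\lambda')\le\epsilon$. By (8) and (12),

$$
\beta_1^*(\Lambda^n_{n\lambda})\le e^{-n\lambda},\qquad\limsup_n\beta_2(\Lambda^n_{n\lambda}|P)\le F(\lambda')\le\epsilon.
$$

The exponent 0 is always achieved by the constant test $\phi^n\equiv2$. Thus $\hat\lambda(\epsilon)\ge\lambda^*$.

#### 3.3.2. Converse Part

Suppose that $\beta_1^*(\phi^n)\le e^{-\tau}$, and fix $R$ and $i$. Obtain $\tilde P$ from $P$ by replacing the single subclass $P_1^i$ with $M=(\gamma P_1^i+R)/(1+\gamma)$. The $i$-th term of $\beta_1(\phi^n|\tilde P)$ in (1) shows that

$$
v(i)\,\mathbb P^{\tilde P}_M\{\phi^n=2\}\le e^{-\tau}.
$$

By (5), the law $\mathbb P^P_R$ has density $L_{P_1^i,R}(t_1^i,x)$ with respect to $\mathbb P^{\tilde P}_M$. Therefore

$$
\mathbb P^P_R\Big\{\phi^n=2,\ L_{P_1^i,R}(t_1^i,x)<\frac{e^\tau}{n}\Big\}
\le\frac{e^\tau}{n}\,\mathbb P^{\tilde P}_M\{\phi^n=2\}\le\frac1{n\,v(i)}.
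$$

A union bound over $i$ yields

$$
\mathbb P^P_R\{Z_n(R)<\tau-\log n\}\le\mathbb P^P_R\{\phi^n=1\}+C/n. \tag{13}
$$

Taking $R=P_2^j$ and averaging over $j$ proves (9).

If tests $\phi^n$ achieve $\lambda$ in Definition 1, then (9) and (12) give $F(\lambda)\le\liminf_n\beta_2(\phi^n|P)\le\epsilon$. Hence $\lambda\le\lambda^*$, and Theorem 2 is proved. ∎

### 3.4. Second-Order Maximum Error Exponent

For $R\in\mathcal P(\mathcal X)$, let $I(R)$ be the set of minimizers in (3), and let $f_i,g_i$ be the functions $f,g$ for the pair $(P_1^i,R)$. Let $(\xi_i)_{i\in I(R)}$ be a centered, possibly degenerate, Gaussian vector with

$$
\mathrm{Cov}(\xi_i,\xi_k)=\gamma\,\mathbf 1\{i=k\}\,\mathrm{Var}_{P_1^i}[\log f_i]+\mathrm{Cov}_R[\log g_i,\log g_k].
$$

Put $\Phi_R(r)=\Pr\{\min_{i\in I(R)}\xi_i<r\}$.

**Theorem 3.** *For every $P$, $\epsilon\in[0,1)$ and $\lambda\ge0$, we have $\hat r(\epsilon,\lambda)=\sup\{r:H(r)\le\epsilon\}$, where*

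$$
H(r)=\sum_{j:\ m(P_2^j)<\lambda}w(j)+\sum_{j:\ m(P_2^j)=\lambda}w(j)\,\Phi_{P_2^j}(r). \tag{14}
$$

**Proof.** Under $\mathbb P^P_R$, the sequences $t_1^1,\dots,t_1^s,x$ are independent, and $N=\gamma n+O(1)$. By the multivariate central limit theorem,

$$
\Big(n^{-1/2}\big(\log L_{P_1^i,R}(t_1^i,x)-n\,m(R)\big)\Big)_{i\in I(R)}\to(\xi_i)_{i\in I(R)}\quad\text{in distribution}.
$$

By the law of large numbers, the probability that an index outside $I(R)$ attains the minimum in (7) tends to 0. Hence $(Z_n(R)-n\,m(R))/\sqrt n$ converges in distribution to $\min_{i\in I(R)}\xi_i$.

Let $\tau_n=n\lambda+\sqrt n\,r+o(\sqrt n)$ and $r'>r$. By (11), $\mathbb P^P_R\{Z_n(R)<\tau_n\}$ tends to 1 if $m(R)<\lambda$ and to 0 if $m(R)>\lambda$. If $m(R)=\lambda$, its limit points lie in $[\Phi_R(r),\Phi_R(r')]$ by the portmanteau theorem. Averaging gives

$$
H(r)\le\liminf_nF_n(\tau_n)\le\limsup_nF_n(\tau_n)\le H(r'). \tag{15}
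$$

Apply Theorem 1 with $\tau=n\lambda+\sqrt n\,r$. By (8) and (15), $r$ is achievable whenever $H(r')\le\epsilon$ for some $r'>r$. By (9) and (15), every achievable $r$ satisfies $H(r)\le\epsilon$. ∎

**Remark 2.** If $s=1$ and $V=\mathrm{Var}(\xi_1)>0$, then $\Phi_R(r)=G(r/\sqrt V)$, where $G$ is the standard Gaussian distribution function. This recovers [3, Theorem 3].

**Remark 3.** The formulas in Theorems 2 and 3 hold on any measurable alphabet. Choose nonnegative versions of $f=dQ/dM$ and $g=dR/dM$ with $\gamma f+g=1+\gamma$ everywhere. Restrict the supremum in (4) to the $su$ pairs $(P_1^i,P_2^j)$. Bounding this maximum by a sum gives Lemma 1 with $K_n=csu$. The limit theorems apply because $f\log^2f$ and $g\log^2g$ are bounded. The rest of the proof is unchanged, although the test now depends on $P$, as Definitions 1 and 2 permit.

## 4. Generalization to Mixed Memoryless Sources with General Mixture

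We return to finite $\mathcal X$. Let $P_2(x)=\int_\Theta P_2^\theta(x)\,dw(\theta)$, where $(\Theta,w)$ is a probability space and $\theta\mapsto P_2^\theta$ is measurable. As in [3, Section 4], only the first source supplies training sequences. We allow any finite $s$, whereas [3, Theorem 4] is the case $s=1$.

**Theorem 4.** *Theorems 1–3 hold in this model, with sums over $j$ replaced by integrals with respect to $w$.*

**Proof.** The test (6) does not use $t_2$, and the type-II bounds were proved for each $R$ separately. Integrating them gives Theorem 1. The limits behind (12) and (15) were also proved for each $R$. The integrands lie in $[0,1]$, so Fatou's lemma and its reverse give (12) and (15) after integration. The remaining steps are unchanged.

For measurability, note that $m$ is continuous and that $\mathbb P^P_R\{Z_n(R)<\tau\}$ is a finite sum of Borel functions of $(R,\tau)$. Hence

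$$
\Phi_R(r)=\lim_{k\to\infty}\liminf_n\mathbb P^P_R\{Z_n(R)<n\,m(R)+\sqrt n\,(r-1/k)\}
$$

is also Borel in $R$. ∎

## 5. Numerical Calculation

The following example shows the effect of a tie between subclasses. Let $\mathcal X=\{0,1\}$ and $\gamma=1$. Let $P_1^1$ and $P_1^2$ be the point masses at 0 and 1, and let $P_2$ have the single subclass $R=\mathrm{Bern}(1/2)$.

If $x$ contains $k$ ones, the two log-likelihood ratios in (7) are $n\log\frac89+k\log3$ and $n\log\frac89+(n-k)\log3$. Thus $\xi_2=-\xi_1$, and each has standard deviation $\sigma=\frac12\log3$. For $0<\epsilon<1$, Theorems 2 and 3 give

$$
\hat\lambda(\epsilon)=\tfrac32\log\tfrac43\approx0.432,\qquad \hat r(\epsilon,\hat\lambda(\epsilon))=\sigma\,G^{-1}(\epsilon/2).
$$

Either subclass alone gives the same first-order exponent, but second-order exponent $\sigma G^{-1}(\epsilon)$. At $\epsilon=0.1$, the tie lowers the second-order exponent from about $-0.70$ to about $-0.90$.

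## 6. Conclusions

The theorem of Kuramata and Yagi follows from two properties of the ratio $L_{Q,R}$. Its expectation is bounded whenever the two sequences have a common distribution, which gives achievability. It is also an exact likelihood ratio against one such common distribution, which gives the converse. Since its logarithm is a sum of independent terms, the classical limit theorems then yield the first- and second-order exponents for any finite number of subclasses.

## Appendix A

Theorem 1 of [3] concerns a different criterion, the type-II exponent. It is not needed above. For completeness we derive it from (13), under two nondegeneracy assumptions that are not stated in [3] but cannot simply be dropped.

**Proposition A1.** *Let $\lambda>0$ and let all subclasses have full support. If $\beta_1^*(\phi^n)\le e^{-n\lambda}$ for all large $n$, then*

$$
\limsup_n-\tfrac1n\log\beta_2(\phi^n|P)\le\liminf_n-\tfrac1n\log\beta_2(\Lambda^n_{n\lambda}|P). \tag{A1}
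$$

**Proof.** For $\mathbf Q=(Q_1,\dots,Q_s)$, put $J_j(\mathbf Q,R)=\gamma\sum_iD(Q_i\|P_1^i)+D(R\|P_2^j)$. Let $E$ be its minimum subject to $w(j)>0$ and $\min_i\mathrm{GJS}(Q_i,R,\gamma)\le\lambda$.

We have $\log L^*(t,x)\ge\log L_{q_t,q_x}(t,x)\ge n\,\mathrm{GJS}(q_t,q_x,\gamma)$. So $\Lambda^n_{n\lambda}$ outputs 1 only if $\min_i\mathrm{GJS}(q_{t_1^i},q_x,\gamma)\le\lambda+o(1)$. An i.i.d. $W$ sequence of length $\ell$ has type $q$ with probability at most $e^{-\ell D(q\|W)}$ [8]. Summing over the polynomially many types, and using continuity and compactness, shows that the right side of (A1) is at least $E$.

Next take $w(j)>0$ and $(\mathbf Q,R)$ with $\min_i\mathrm{GJS}(Q_i,R,\gamma)<\lambda$. Let $P'=(\mathbf Q,P_2)$. By (11) and (13), applied to $P'$, we have $p_n:=\mathbb P^{P'}_R\{\phi^n=1\}\to1$. The data-processing inequality gives

$$
-p_n\log\mathbb P^P_{P_2^j}\{\phi^n=1\}\le D\big(\mathbb P^{P'}_R\,\big\|\,\mathbb P^P_{P_2^j}\big)+\log2=nJ_j(\mathbf Q,R)+O(1).
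$$

Hence the left side of (A1) is at most $J_j(\mathbf Q,R)$. If $\mathrm{GJS}(Q_i,R,\gamma)=\lambda$, convexity gives $\mathrm{GJS}(Q_i,(1-\delta)R+\delta Q_i,\gamma)\le(1-\delta)\lambda<\lambda$ for $0<\delta<1$. Letting $\delta\to0$ extends the bound to these boundary points. The left side of (A1) is therefore at most $E$. ∎

The proof applies equally to the classifier of [3], and so do the following two counterexamples.

If $\lambda=0$, the test $\phi^n\equiv2$ is admissible and has $\beta_2=0$. The classifier outputs 1 when all sequences repeat the same letter, so its exponent is finite for sources of full support.

For the support assumption, let $s=u=\gamma=1$ and $\lambda=\log4$, and let $P_1,P_2$ be the point masses at 0 and 1. The test that outputs 2 exactly when $t_1=0^n$ and $x=1^n$ has $\beta_1^*=4^{-n}$ and $\beta_2=0$. The classifier always outputs 1, because $L^*\le4^n$.
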